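\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\etaa}{\eta_A}
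\newcommand{\etap}{\eta_P}
\DeclareMathOperator{\osc}{osc}

\title{Time to build and stop-loss limits in capacity contracts:\\
a phase transition between Holmstr\"om--Milgrom and Mirrlees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study capacity remuneration as a continuous-time principal--agent problem in which new capacity is delivered with a lag and the producer's liability is capped at $K$. Both parties have exponential utility, and a bounded hidden effort with strictly convex cost controls the drift. Let $\Delta$ be the expected minimum of two independent draws from the lag distribution. We prove that when the lag is scaled to zero, $K\to\infty$ and $K\Delta\to\lambda$, the consumer's optimal value over all capped contracts converges. The limit is given by an explicit backward equation, in which a Huber function replaces the usual quadratic risk premium. It equals the lag-free second best up to a threshold $\lambda_c>0$, and beyond it increases strictly to the first best at $\lambda=\infty$. The threshold is explicit in the quadratic Holmstr\"om--Milgrom model. It is finite in the capacity model of Alasseur, Farhat and Saguan when their truncation bounds are large. We also prove that, for a fixed lag with no instantaneous delivery, the value tends to the first best as $K\to\infty$.

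\vspace{0.3cm}
\noindent{\bf Key words.} Capacity remuneration mechanism, principal--agent problem, time to build, limited liability, Mirrlees contracts.
\end{abstract}

\section{Introduction}

A power system must have its capacity in place before the peak load arrives, and a plant cannot be delivered on the day it is ordered. Capacity remuneration mechanisms (CRM) pay producers to make these investments in advance. Several of them combine a regular payment with a penalty for poor availability, and limit the penalty by a \emph{stop-loss}. The designer has to decide how much of the incentive should come from payments that follow performance continuously, and how much from rare and severe penalties.

Alasseur, Farhat and Saguan \cite{AFS} derive a CRM from contract theory. Consumers are the principal, and producers are an agent whose investment is hidden. With the method of \cite{San,CPT}, they obtain a contract that is linear in the increments of capacity and demand. The producer receives a quadratic premium for the risk that he bears. Investment takes effect immediately in their model, and their conclusion singles out the construction delay as a feature that is left out and hard to capture. Time to build is treated without moral hazard in \cite{AFPV}.

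This omission is tied to a basic question of contract theory. If the agent chooses once the mean of a Gaussian output, Mirrlees \cite{Mir} shows that very large and very unlikely penalties approximate the first best. If he adjusts the drift continuously, Holmstr\"om and Milgrom \cite{HM} show that a linear contract is optimal and that moral hazard has a positive cost. The earlier result closest to ours is due to M\"uller \cite{Mul}: with unrestricted penalties, the first best can be approximated whenever effort is revised at discrete dates, however frequent. Real agents face both a lag and a liability limit. One would like to know which of the two theories then applies, and what lies between them.

Other work addresses parts of this question. Short-period limits of discrete models are studied in \cite{HS,SS}, and effort with long-lasting effects in \cite{San14}. Bounds on payments are studied in a static model in \cite{JKS}, with one interim review in \cite{CKLT}, and in the lag-free Holmstr\"om--Milgrom model in \cite{BDV}. In repeated games, delaying information can make incentives cheaper \cite{AMP}. With frequent actions, Brownian signals are used through linear transfers, while Poisson signals can also be used to destroy value \cite{SSk}. Our limit has a similar two-part structure, although all the noise in our model is Brownian. To our knowledge, neither the critical scaling between lag and liability nor the limit at that scaling was known.

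In this work we determine both, for exponential utilities and a bounded drift control with strictly convex cost. The framework includes the model of \cite{AFS} and the Brownian model of \cite{HM} with bounded effort. Let $K$ be the stop-loss, and let the \emph{effective lag} $\Delta$ be the expected minimum of two independent draws from the lag distribution. For short lags and large stop-losses, the optimal value depends asymptotically only on $\lambda=\lim K\Delta$ (Theorem \ref{th:main}). In the limit the consumer can buy incentives through penalties at the constant unit price
\[
q_\lambda=(2\etaa\lambda)^{-1/2},
\]
where $\etaa$ is the producer's risk aversion, and no contract does better. Up to a positive threshold $\lambda_c$ she gains nothing from this possibility, so the lag-free value is asymptotically exact. Above the threshold she does strictly better, and she reaches the first best at $\lambda=\infty$. For a fixed lag of any size with no instantaneous delivery, we prove that the cost of moral hazard vanishes as $K\to\infty$ (Theorem \ref{th:fixed}).

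With a lag, the orders under construction form a hidden state, which is in general infinite dimensional. The reduction of \cite{CPT} therefore does not apply. Our upper bound tests the producer's optimality against a single deviation, stopped at a suitable time. Our lower bound comes from an explicit contract, for which we control all deviations. We do not assume that the first-order approach is valid.

Section \ref{sec:model} presents the model and the results. Section \ref{sec:interp} gives explicit formulas and interprets the contract. All proofs are in the Appendix.

\section{The model}\label{sec:model}

\subsection{Principal--Agent problem with a lag}

Fix a maturity $T>0$. Both parties observe a continuous process $B$ in $\R^d$, which is a standard Brownian motion under a reference measure $\P^0$. Its completed filtration is $\F=(\Fc_t)$. The producer chooses an effort in a set $A$, pays a running cost $c$, and receives a market income $S$. The joint income of the two parties before effort costs is $F$. The following assumption is in force throughout.

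\begin{Assumption}\label{ass}
(i) $A\subset\R^d$ is compact and convex, and contains $0$.

(ii) The cost $c_t(a)=c(t,B,a)$ is $C^1$ in $a$ and strictly convex on $A$, with $\min_Ac_t=0$. Both $c$ and its gradient $\nabla c$ in $a$ are $\F$-progressive and uniformly bounded for $a\in A$. We write $\bar c$ for the supremum of $c$.

(iii) $S$ and $F-\pi\cdot B_T$ are bounded and $\Fc_T$-measurable, for some $\pi\in\R^d$.

(iv) The lag distribution $m$ is the law of $\delta L$. Here $\delta>0$, and $L\ge0$ has a fixed law with $0<\E[L]<\infty$.
\end{Assumption}

A fraction $m(dy)$ of each order is delivered $y$ units of time after it is placed. We extend processes by zero outside $[0,T]$, so that nothing is under construction initially. An effort process $\alpha$ then creates the drift
\[
(m*\alpha)_t:=\int\alpha_{t-y}\,m(dy).
\]
Let $\bar m(u):=m((u,\infty))$ and let $L'$ be an independent copy of $L$. The effective lag is
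\begin{equation}
\Delta:=\int_0^\infty\bar m(u)^2\,du=\delta\,\E[L\wedge L'].
\end{equation}

We use the weak formulation. A \emph{policy} is an $A$-valued progressive process $\alpha$ on a filtered probability space, with filtration $(\Gc_t)$ and measure $\P^0$, on which $B$ is a $(\Gc_t)$-Brownian motion. The filtration may be larger than $\F$, so the producer may randomize privately. This is used only to guarantee that optimal responses exist. With $\Ec$ the stochastic exponential, we set
\[
\frac{d\P^\alpha}{d\P^0}:=\Ec\Big(\int(m*\alpha)\cdot dB\Big)_T,\qquad
W_t:=B_t-\int_0^t(m*\alpha)_s\,ds,\qquad
\Cc^\alpha_t:=\int_0^tc_s(\alpha_s)\,ds .
\]
The process $W$ is a Brownian motion under $\P^\alpha$.

\subsection{Capacity model, state variables and control}\label{sec:cap}

The \emph{capacity model} is the model of \cite{AFS} with lagged delivery. The producer chooses a construction rate $\alpha^C\in[\alpha_{min},\alpha_{max}]$, where $\alpha_{min}<0<\alpha_{max}$. Capacity $X^C$ and demand $X^D$ start from positive values and follow
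\[
dX^C_t=(m*\alpha^C)_tX^C_t\,dt+\sigma^CX^C_t\,dW^C_t,\qquad
d\log X^D_t=\mu^D(m^D-\log X^D_t)\,dt+\sigma^D\,dW^D_t .
\]
Write $\underline x:=x\wedge x_\infty$ for a truncation level $x_\infty$. The producer's cost and the consumer's benefit per unit of time are
\begin{align*}
c^A(x,\alpha^C)&:=b_1\underline x^C+b_2(\underline x^C\wedge\underline x^D)+\kappa_1\alpha^C\underline x^C+\tfrac{\kappa_2}2(\alpha^C\underline x^C)^2,\\
c^P(x)&:=\theta(\underline x^C\wedge\underline x^D)-k_0(\underline x^D-\underline x^C)^+ .
\end{align*}
Here $m^D\in\R$ and the other constants are positive. Construction is paid for when it is ordered. The consumer also pays the producer a bounded spot revenue $s(X_t)$ per unit of time.

To fit Assumption \ref{ass}, take $d=2$ and $\alpha=(\alpha^C/\sigma^C,0)$. Then $X$ is a fixed adapted function of $B$ and generates the same filtration. With $c_*(x):=\min_{\alpha^C}c^A(x,\alpha^C)$, set
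\[
c_t(\alpha):=c^A(X_t,\alpha^C)-c_*(X_t),\qquad
S:=\int_0^T(s-c_*)(X_t)\,dt,\qquad
F:=\int_0^T(c^P-c_*)(X_t)\,dt .
\]

\subsection{Producer's problem}

A \emph{contract} is a real Borel function $\xi$ of the path of $B$. The producer has risk aversion $\etaa>0$ and certainty equivalent
\[
J^A(\xi,\alpha):=-\frac1{\etaa}\log\E^\alpha\big[e^{-\etaa(\xi+S-\Cc^\alpha_T)}\big].
\]
An \emph{optimal response} to $\xi$ is a policy that maximizes $J^A(\xi,\cdot)$ among all policies.

\begin{Lemma}\label{lem:exist}
Every contract that is bounded below has an optimal response.
\end{Lemma}
\noindent The proof is in Appendix \ref{app:exist}.

\subsection{Consumer's problem}

The consumer has risk aversion $\etap>0$ and certainty equivalent
\[
J^P(\xi,\alpha):=-\frac1{\etap}\log\E^\alpha\big[e^{-\etap(F-\xi-S)}\big].
\]
Given a reservation level $\Rc\in\R$ and a stop-loss $K\in(0,\infty]$, her value is
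\begin{equation}
V(\delta,K):=\sup\big\{J^P(\xi,\alpha):\ \xi\ge-K,\ \alpha\text{ is an optimal response to }\xi,\ J^A(\xi,\alpha)\ge\Rc\big\}.
\end{equation}
The first best $V^{FB}(\delta)$ is the same supremum with $J^A(\xi,\alpha)\ge\Rc$ as the only constraint.

\subsection{Optimal contract and capacity payment}

We first define the limit problem. Set
\[
\eta:=\etaa+\etap,\qquad\rho:=\frac{\etap}\eta,\qquad\gamma:=\frac{\etaa\etap}\eta,\qquad
\hat a_t(\zeta):=\mathop{\rm argmax}_{a\in A}\{\zeta\cdot a-c_t(a)\}.
\]
For $\lambda\in[0,\infty]$ let $q_\lambda:=(2\etaa\lambda)^{-1/2}\in[0,\infty]$. With the convention $\infty\cdot0=0$, define the Huber function on $\R^d$ by
\begin{equation}\label{eq:huber}
\Phi_\lambda(v):=\min_{\ell\in\R^d}\Big\{\frac\eta2|v-\ell|^2+q_\lambda|\ell|\Big\}
=\max_{|\varphi|\le q_\lambda}\Big\{\varphi\cdot v-\frac{|\varphi|^2}{2\eta}\Big\}.
\end{equation}
It equals $\eta|v|^2/2$ if $\eta|v|\le q_\lambda$, and $q_\lambda|v|-q_\lambda^2/(2\eta)$ otherwise. The maximum is attained at $\varphi=\nabla\Phi_\lambda(v)$. The Hamiltonian is
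\begin{equation}\label{eq:g}
g_\lambda(t,p):=\max_{v\in\R^d}\Big\{p\cdot\hat a_t(\rho p+v)-c_t\big(\hat a_t(\rho p+v)\big)-\Phi_\lambda(v)\Big\}.
\end{equation}
Here $p$ is the marginal value of output and $\rho p$ is the incentive that efficient risk sharing gives for free. The additional incentive $v$ costs $\Phi_\lambda(v)$. Consider the backward equation
\begin{equation}\label{eq:bsde}
U_t=F+\int_t^T\Big(g_\lambda(s,p_s)-\frac\gamma2|p_s|^2\Big)ds-\int_t^Tp_s\cdot dB_s .
\end{equation}

\begin{Proposition}\label{prop:limit}
For each $\lambda\in[0,\infty]$, equation \eqref{eq:bsde} has a unique $\F$-adapted solution $(U^\lambda,p^\lambda)$ such that $U^\lambda-\pi\cdot B$ is bounded and $\int p^\lambda\cdot dB$ is a BMO martingale. The function
\[
\Vc(\lambda):=U^\lambda_0-\Rc
\]
is continuous on $[0,\infty]$. There is $\lambda_c\in(0,\infty]$ such that $\Vc$ is constant on $[0,\lambda_c]$ and strictly increasing on $[\lambda_c,\infty]$. Moreover,
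\[
\lambda_c\ge\frac{\etap}{4\eta\etaa^2\bar c},\qquad
\Vc(\infty)-\Vc(\lambda)\le(1-\rho)\,T\,\|\nabla c\|_\infty\,q_\lambda .
\]
\end{Proposition}
\noindent The proof is in Appendix \ref{app:limit}. We can now state the main result.

\begin{Theorem}\label{th:main}
Under Assumption \ref{ass}, let $\delta\to0$ and $K=K_\delta\to\infty$, with $K\Delta\to\lambda\in[0,\infty]$. Then
\[
V(\delta,K)\longrightarrow\Vc(\lambda).
\]
Moreover, for each $\varepsilon>0$ and all small $\delta$, there is a bounded contract $\xi\ge-K$ such that every optimal response $\alpha$ satisfies $J^A(\xi,\alpha)\ge\Rc$ and $J^P(\xi,\alpha)\ge\Vc(\lambda)-\varepsilon$.
\end{Theorem}
\noindent The upper bound is proved in Appendix \ref{app:upper} and the contract is constructed in Appendix \ref{app:lower}. The next result identifies the two ends of the curve $\Vc$.

\begin{Proposition}\label{prop:ends}
$\Vc(\infty)$ is the first-best value without lag. In the capacity model, $\Vc(0)$ is the certainty equivalent of the consumer's optimal value in \cite{AFS}, where there is no lag and no stop-loss. If moreover $\kappa_1<\kappa_2|\alpha_{min}|x_\infty$, then $\Vc(0)<\Vc(\infty)$, and so $0<\lambda_c<\infty$.
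\end{Proposition}
\noindent The proof is in Appendix \ref{app:ends}. The last condition holds under the convention of \cite{AFS} that $|\alpha_{min}|$ and $x_\infty$ are arbitrarily large. Under it, the value without a stop-loss is discontinuous at lag zero: it equals $\Vc(0)$ there, while $V(\delta,\infty)\to\Vc(\infty)$.

Our last result does not require the lag to be short.

\begin{Theorem}\label{th:fixed}
Under Assumption \ref{ass}, suppose that $L>0$ almost surely. Then, for every $\delta>0$,
\[
\lim_{K\to\infty}V(\delta,K)=V(\delta,\infty)=V^{FB}(\delta).
\]
\end{Theorem}
\noindent The proof is in Appendix \ref{app:fixed}. It adapts the idea of \cite{Mir,Mul} to continuously revised, lagged effort.

\begin{Remark}
The following heuristic explains the price $q_\lambda$; it is not used in the proofs. Take $d=1$ and a fixed delay $\delta$, and fine the producer $K$ if $B$ falls by $j$ within a time $\delta$. He cannot react to such a fall, because the drift is already determined. The probability of the fall is about $e^{-j^2/(2\delta)}$ and its weight in his utility is $e^{\etaa K}$. The two balance at $j=(2\etaa K\delta)^{1/2}$. An additional effort $\beta$, exerted beforehand, multiplies the probability by about $e^{-j\beta}$. A threat that costs him $r$ per unit of time thus gives a marginal incentive $rj$. The consumer must reimburse $r$ and almost never collects the fine. A unit of incentive therefore costs her $1/j$, which tends to $q_\lambda$.
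\end{Remark}

\section{Explicit results and interpretations}\label{sec:interp}

\subsection{Case study: the Holmstr\"om--Milgrom model}

Take $d=1$, $F=B_T$, $S=0$ and $c(a)=\kappa a^2/2$ on $A=[-\bar a,\bar a]$, with $\bar a\ge1/\kappa$. Then $p\equiv1$ solves \eqref{eq:bsde}. The bounds on effort do not affect \eqref{eq:g}, and \eqref{eq:huber} gives
\[
g_\lambda(1)=\frac1{2\kappa}-\min_\zeta\Big\{\frac{(1-\zeta)^2}{2\kappa}+\Phi_\lambda(\zeta-\rho)\Big\}
=\frac1{2\kappa}-\max_{|\varphi|\le q_\lambda}\Big\{(1-\rho)\varphi-\Big(\kappa+\frac1\eta\Big)\frac{\varphi^2}2\Big\}.
\]
Thus $\Vc(\lambda)=T(g_\lambda(1)-\gamma/2)-\Rc$. The maximizer, the optimal effort of the limit problem and the threshold are
\[
\varphi_\lambda=\min\Big\{\frac{\etaa}{1+\kappa\eta},\ \frac1{\sqrt{2\etaa\lambda}}\Big\},\qquad
a_\lambda=\frac1\kappa-\varphi_\lambda,\qquad
\lambda_c=\frac{(1+\kappa\eta)^2}{2\etaa^3}.
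\]
For $\lambda\le\lambda_c$ this is the classical solution. Beyond $\lambda_c$, effort falls short of the first-best level $1/\kappa$ by exactly $q_\lambda$.

\subsection{The investment rule}

In the capacity model, let $P_t:=p^{\lambda,C}_t/(\sigma^CX^C_t)$ be the marginal value of capacity. Suppose that $X^C_t<x_\infty$ and that the rate selected by \eqref{eq:g} is interior. The first-order condition in \eqref{eq:g} then gives
\[
\alpha^C_t=\frac{P_t-\kappa_1}{\kappa_2X^C_t}
-\sigma^C\left[(-q_\lambda)\vee\frac{\etaa\sigma^CX^C_tP_t}{1+\eta\kappa_2(\sigma^CX^C_t)^2}\wedge q_\lambda\right].
\]
For $\lambda=0$ this is the rule of \cite{AFS}. The first term equates marginal cost with marginal value, and the second is the distortion due to moral hazard. For $\lambda=0$ the distortion is proportional to $P_t$, so it is largest when capacity is most valuable. For $\lambda>0$ it is at most $\sigma^C/\sqrt{2\etaa\lambda}$.

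\subsection{Decomposition of the capacity payment}

The contract of Theorem \ref{th:main} is given by \eqref{eq:contract} below. It uses an effort $a=\hat a(z+\ell)$, where $z$ is the incentive supplied by risk sharing and $\ell$ is the incentive supplied by penalties. For a price $q$ close to $q_\lambda$, it reads
\[
\xi+S=\Rc+\varepsilon+\underbrace{\int_0^T\!c_t(a_t)dt}_{\text{costs}}
+\underbrace{\int_0^T\!z_t\cdot(dB_t-a_tdt)}_{\text{risk shared}}
+\underbrace{\frac{\etaa}2\int_0^T\!|z_t|^2dt}_{\text{risk compensation}}
+\underbrace{q\int_0^T\!|\ell_t|dt}_{\text{penalty premium}}-\ \text{penalty}.
\]

\begin{Remark}
(i) The last two terms have no counterpart in the decomposition of \cite{AFS}. The penalty is nonnegative. It is exponentially small in $1/\delta$ unless $B$ moves by a fixed amount within a time $\sqrt\delta$. The producer is paid regularly for accepting a penalty that he almost never incurs.

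(ii) By \eqref{eq:huber}, penalties are used only where $\eta|v|>q$, that is, where the incentive needed beyond efficient risk sharing is large.

(iii) The relevant statistic of the lag is not its mean. A fixed delay, a uniform delivery on $[0,2\delta]$ and an exponential delivery, all with mean $\delta$, have effective lags $\delta$, $2\delta/3$ and $\delta/2$.
\end{Remark}

\section{Conclusion}

In the framework above, neglecting a short construction lag and a large stop-loss gives the correct limiting value if and only if $\lim K\Delta\le\lambda_c$. Above the threshold, the consumer gains by adding rare penalties to the linear contract and paying a regular premium for them. The cost of an additional incentive then grows linearly instead of quadratically.

Theorem \ref{th:main} is asymptotic and gives no rate of convergence. We do not compute $V(\delta,K)$ for fixed $\delta$ and finite $K$, and we make no claim about where an actual market lies relative to $\lambda_c$. Exponential utility matters for the scaling, since it is what balances the Gaussian tail. Other utilities, volatility control and several producers are left for future work.

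\section{Appendix}

\subsection{Conventions and elementary facts}

Replacing $\xi$ by $\xi+S$ changes the stop-loss by at most $\|S\|_\infty$. Since $V$ is monotone in $K$, this affects none of our statements, and \emph{we take $S=0$}. The letter $C$ denotes constants that do not depend on $\delta$, on the contract or on the policy. All $o(1)$ terms are uniform in the contract and the policy. We write $\osc_w(f):=\sup_{|t-s|\le w}|f_t-f_s|$, with $s,t\in[0,T]$.

\medskip\noindent{\bf (F1) Changes of drift.} The density of a bounded change of drift, and its inverse, have moments of all orders, bounded in terms of $T$ and the bound on the drift. By the Cauchy--Schwarz inequality, events of small probability therefore remain so, uniformly, under such changes. In particular, functionals of $B$ that converge in $\P^0$-probability do so uniformly under all $\P^\alpha$. Also, $F$ has exponential moments of all orders, uniformly under all $\P^\alpha$.

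\medskip\noindent{\bf (F2) Shifts.} Let $f\in L^1([0,T])$, let $h$ be bounded, and let $\nu$ be a probability on $\R$. Fubini's theorem gives
\[
\Big|\int_0^Tf\cdot(h-\nu*h)\,dt\Big|\le\|h\|_\infty\,\omega_\nu(f),\qquad
\omega_\nu(f):=\int\|f(\cdot+y)-f\|_{L^1([0,T])}\,\nu(dy).
\]
By continuity of translations, $\omega_\nu(f)\to0$ when $\nu$ converges weakly to the point mass at $0$.

\medskip\noindent{\bf (F3) Risk sharing.} Given $(\xi,\alpha)$, let
\[
M:=e^{-\etaa(\xi-\Cc^\alpha_T-\Rc)} .
\]
The participation constraint is $\E^\alpha[M]\le1$. For every random variable $\Theta\ge0$,
\begin{equation}\label{eq:holder}
\E^\alpha\big[e^{-\gamma(F-\Cc^\alpha_T)}\Theta^\rho\big]\le e^{-\gamma(J^P(\xi,\alpha)+\Rc)}\;\E^\alpha[M\Theta]^\rho .
\end{equation}
This is H\"older's inequality for the product $(e^{-\etap(F-\xi+\Rc)})^{1-\rho}(M\Theta)^\rho$, since $(1-\rho)\etap=\rho\etaa=\gamma$. If $\alpha$ is $\F$-progressive, the efficient sharing rule $\xi=\Cc^\alpha_T+\rho(F-\Cc^\alpha_T)+\text{constant}$ is a contract. It satisfies
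\begin{equation}\label{eq:borch}
J^A(\xi,\alpha)+J^P(\xi,\alpha)=-\frac1\gamma\log\E^\alpha\big[e^{-\gamma(F-\Cc^\alpha_T)}\big].
\end{equation}

\medskip\noindent{\bf (F4) Quadratic equations.} Consider a Brownian backward equation with bounded terminal value and a progressive generator $f(t,p)$, continuous in $p$, with $|f|\le C(1+|p|^2)$. It has a solution whose first component is bounded \cite{Kob}. The martingale part is BMO, by It\^o's formula applied to an exponential of the first component. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem 2.3]{Kaz}.

\subsection{Existence of optimal responses: proof of Lemma \ref{lem:exist}}\label{app:exist}

Let $\mathbb A$ be the set of measurable maps $[0,T]\to A$. It is compact and metrizable in the weak topology of $L^2$. Take a maximizing sequence of policies and consider the laws of $(B,\alpha)$ under $\P^\alpha$. By (F1), their first marginals have densities bounded in $L^2$ of the Wiener measure. Hence the laws converge along a subsequence, and the limit satisfies the same bound.

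The path $W=B-\int_0^\cdot m*\alpha$ is a continuous function of $(B,\alpha)$. The independence of its future increments from the past of $(B,\int_0^\cdot\alpha)$ therefore passes to the limit. So $W$ is a Brownian motion in the filtration of this pair under the limit law. In that filtration $\alpha$ has a progressive version, the left derivative of its primitive. Removing the bounded drift by Girsanov's theorem shows that the limit is a policy.

By Lusin's theorem, the map $B\mapsto(e^{-\etaa\xi},c(\cdot,B,\cdot))\in\R\times L^1([0,T];C(A))$ is continuous on a compact set $\mathcal K$ of Wiener measure arbitrarily close to one. By convexity of $c$, the bounded function $e^{-\etaa(\xi-\Cc^\alpha_T)}$ is lower semicontinuous on $\mathcal K\times\mathbb A$. If we replace it by its supremum outside this set, it becomes lower semicontinuous everywhere, and all the expectations change by a uniformly small amount. The portmanteau theorem now shows that the limit policy is optimal. \qed

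\subsection{The limit problem: proof of Proposition \ref{prop:limit}}\label{app:limit}

We omit $t$. The map $\hat a$ is continuous. For every $a\in A$, the definition of $\hat a(\rho p)$ gives $\rho p\cdot(a-\hat a(\rho p))\le c(a)-c(\hat a(\rho p))$. Hence
\[
[p\cdot a-c(a)]-[p\cdot\hat a(\rho p)-c(\hat a(\rho p))]\le c_1:=(\rho^{-1}-1)\bar c=\etaa\bar c/\etap .
\]
Comparing with $v=0$, we see that for $\lambda<\infty$ the maximum in \eqref{eq:g} is attained, and that
\begin{equation}\label{eq:vbound}
\Phi_\lambda(v)\le c_1\quad\text{at every maximizer }v.
\end{equation}
For $\lambda=\infty$ we have $g_\infty(p)=\max_A\{p\cdot a-c(a)\}$, attained at $v=(1-\rho)p$.

The gradient of $\Phi_\lambda$ is $\eta$-Lipschitz and $|\nabla\Phi_\lambda|^2\le2\eta\Phi_\lambda$. Start from a maximizer for $p$, and change $p$ to $p'$ while keeping $\rho p+v$ fixed. By \eqref{eq:vbound},
\[
g_\lambda(p')\ge g_\lambda(p)-C|p'-p|-\tfrac\eta2|p'-p|^2.
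\]
Subdividing the segment $[p,p']$ shows that $g_\lambda$ is uniformly Lipschitz. Also $g_\lambda(0)=0$. Existence follows from (F4), applied to $U-\pi\cdot B$.

Take solutions for $\lambda\le\lambda'$, and linearize the generator for $\lambda'$ between $p^\lambda$ and $p^{\lambda'}$. The coefficient is bounded by $C(1+|p^\lambda|+|p^{\lambda'}|)$, so by (F4) it defines a probability $\Q$ equivalent to $\P^0$. We obtain
\begin{equation}\label{eq:comp}
U^{\lambda'}_t-U^\lambda_t=\E^{\Q}\Big[\int_t^T(g_{\lambda'}-g_\lambda)(s,p^\lambda_s)\,ds\,\Big|\,\Fc_t\Big].
\end{equation}
This proves uniqueness. It also proves that $\Vc$ is nondecreasing, since $g_\lambda\le g_{\lambda'}$. Continuity and the two bounds in the statement follow from \eqref{eq:comp} and three estimates.

(a) If $\lambda\le\etap/(4\eta\etaa^2\bar c)$, then $c_1\le q_\lambda^2/(2\eta)$. By \eqref{eq:vbound} the maximizers lie where $\Phi_\lambda=\Phi_0$, so $g_\lambda=g_0$.

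(b) If $0<\lambda<\lambda'<\infty$, then \eqref{eq:huber} gives $\Phi_\lambda\le(q_\lambda/q_{\lambda'})\Phi_{\lambda'}$. By \eqref{eq:vbound}, $g_{\lambda'}-g_\lambda\le(\sqrt{\lambda'/\lambda}-1)c_1$.

(c) For $a=\hat a(p)$, the vector $p-\nabla c(a)$ is in the normal cone of $A$ at $a$, and so is $\rho(p-\nabla c(a))$. Thus $a=\hat a(\rho p+v)$ with $v=(1-\rho)\nabla c(a)$. Hence $g_\infty-g_\lambda\le(1-\rho)\|\nabla c\|_\infty q_\lambda$.

Finally, suppose that $\lambda<\lambda'$ and $\Vc(\lambda)=\Vc(\lambda')$. By \eqref{eq:comp}, $g_\lambda(p^\lambda)=g_{\lambda'}(p^\lambda)$ almost everywhere. A maximizer $v$ for $g_\lambda(p^\lambda)$ must then satisfy $\Phi_\lambda(v)=\Phi_{\lambda'}(v)$, that is,
\begin{equation}\label{eq:flat}
\eta|v|\le q_{\lambda'} .
\end{equation}
Therefore $\Phi_\lambda(v)=\Phi_0(v)$ and $g_\lambda(p^\lambda)=g_0(p^\lambda)$. By uniqueness, $\Vc(\lambda)=\Vc(0)$. The result follows with $\lambda_c:=\max\{\lambda:\Vc(\lambda)=\Vc(0)\}$. \qed

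\subsection{Proof of Theorem \ref{th:main}: upper bound}\label{app:upper}

Suppose first that $\lambda<\infty$. Fix $\lambda'\in(\lambda,\infty)$, and write $q,\Phi,g,U,p$ for the objects associated with $\lambda'$. Let $\xi\ge-K$, and let $\alpha$ be an optimal response with $\E^\alpha[M]\le1$. We show that $J^P(\xi,\alpha)\le\Vc(\lambda')+o(1)$. This is enough, by continuity of $\Vc$. Write $\nabla c_t$ for $\nabla c_t(\alpha_t)$, and let $\mathcal T_t$ be the closed tangent cone of $A$ at $\alpha_t$.

\medskip\noindent{\it Step 1: a necessary condition.} We claim that if $h$ is bounded and progressive, with $-h_t\in\mathcal T_t$, then
\begin{equation}\label{eq:foc}
\E^\alpha\Big[M\Big(\int_0^T(m*h)_t\cdot dW_t+\etaa\int_0^Th_t\cdot\nabla c_t\,dt\Big)\Big]\le0 .
\end{equation}
Let $\alpha+\beta$ be a policy on the same space. By optimality, the function
\[
[0,1]\ni s\longmapsto\E^\alpha\Big[M\,\Ec\Big(s\int(m*\beta)\cdot dW\Big)_T\,e^{\etaa(\Cc_T^{\alpha+s\beta}-\Cc^\alpha_T)}\Big]
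\]
is minimal at $0$. Since $M$ and $\beta$ are bounded, we may differentiate under the expectation. This gives \eqref{eq:foc} for $h=-\beta$.

For general $h$, take $\beta^n:=\Pi_A(\alpha-h/n)-\alpha$, where $\Pi$ is the Euclidean projection. For $y\in\R^d$, the vector $n(\Pi_A(\alpha_t+y/n)-\alpha_t)$ is the projection of $y$ on $n(A-\alpha_t)$. These sets increase, and their union is dense in $\mathcal T_t$, so the vector converges to $\Pi_{\mathcal T_t}(y)$. Thus $n\beta^n\to-h$ boundedly and pointwise, and \eqref{eq:foc} follows.

\medskip\noindent{\it Step 2: a multiplier.} Define
\[
v_t:=-\Pi_{\mathcal T_t}(\rho p_t-\nabla c_t),\qquad\varphi_t:=\nabla\Phi(v_t).
\]
These processes are progressive, by the limit formula in Step 1. By Moreau's decomposition, $\rho p_t+v_t-\nabla c_t$ lies in the normal cone of $A$ at $\alpha_t$ and is orthogonal to $v_t$. The first property gives $\alpha_t=\hat a_t(\rho p_t+v_t)$. The vector $\varphi_t$ is a nonnegative multiple of $v_t$, so $-\varphi_t\in\mathcal T_t$ and $\varphi_t\cdot v_t=\varphi_t\cdot(\nabla c_t-\rho p_t)$. Also $|\varphi_t|\le q$. Inserting $v_t$ in \eqref{eq:g} and using \eqref{eq:huber}, we get
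\begin{equation}\label{eq:ham}
g(t,p_t)\ge p_t\cdot\alpha_t-c_t(\alpha_t)-\varphi_t\cdot(\nabla c_t-\rho p_t)+\frac{|\varphi_t|^2}{2\eta}.
\end{equation}
Let $\bar\varphi:=m*\varphi$. Define $D$ and $H$ by $D_0=H_0=1$ and
\[
dD_t=D_t\bar\varphi_t\cdot dW_t+\etaa D_t\varphi_t\cdot\nabla c_t\,dt,\qquad
dH_t=(m*(D\varphi))_t\cdot dW_t+\etaa D_t\varphi_t\cdot\nabla c_t\,dt .
\]
The coefficients of $\log D$ are uniformly bounded, so $\E^\alpha|D_t-D_s|^2\le C|t-s|$. The process $H-D$ is a stochastic integral whose integrand is bounded by $q\int_{[0,t]}|D_{t-y}-D_t|\,m(dy)$. By Doob's inequality,
\[
\E^\alpha\Big[\sup_t|H_t-D_t|^2\Big]\le C\int y\,m(dy)=o(1).
\]

\medskip\noindent{\it Step 3: use of the stop-loss.} Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)\sqrt{\lambda/\lambda'}<1$, and set $w:=\sqrt\delta$. Define
\[
\tau:=T\wedge\inf\Big\{t:\ D_t\ge\frac1\varepsilon\ \text{ or }\ |H_t-D_t|\ge\varepsilon\ \text{ or }\max_{s\in[(t-w)^+,t]}D_s\ge(1+\varepsilon)D_t\Big\}.
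\]
The first condition is met with probability at most $C\varepsilon$, because $e^{-Ct}D_t$ is a supermartingale. The second is met with probability $o(1)$ by Step 2. So is the third, because $\log D$ has bounded coefficients. Hence
\begin{equation}\label{eq:tau}
\P^\alpha(\tau<T)\le C\varepsilon+o(1).
\end{equation}
This bound alone is not enough, since $M$ may concentrate on $\{\tau<T\}$. The key estimate is
\begin{equation}\label{eq:key}
\E^\alpha\big[MD_T\one_{\{\tau=T\}}\big]\le1+\varepsilon+o(1).
\end{equation}

To prove it, apply \eqref{eq:foc} to $h:=D\varphi\one_{[0,\tau)}$. With $I:=\int_\tau^T(m*h)_t\cdot dW_t$, we obtain $\E^\alpha[M(H_\tau-1+I)]\le0$. Since $|H_\tau-D_\tau|\le\varepsilon$ and $\E^\alpha[M]\le1$,
\begin{equation}\label{eq:key1}
\E^\alpha[MD_\tau]\le1+\varepsilon+\E^\alpha[-MI].
\end{equation}
For $u\ge0$, the vector $(m*h)_{\tau+u}=\int_{y>u}h_{\tau+u-y}\,m(dy)$ is $\Gc_\tau$-measurable. Split this integral at $y=u+w$. The definition of $\tau$ gives
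\[
|(m*h)_{\tau+u}|\le q\big[(1+\varepsilon)D_\tau\,\bar m(u)+\varepsilon^{-1}\bar m(u+w)\big].
\]
Moreover $\int_w^\infty\bar m^2=o(\Delta)$, because $w/\delta\to\infty$. Conditionally on $\Gc_\tau$, the variable $I$ is therefore centered Gaussian under $\P^\alpha$, with standard deviation
\[
\varsigma\le q\sqrt\Delta\,\big[(1+\varepsilon)D_\tau+o(1)\big]\one_{\{\tau<T\}},
\]
where the $o(1)$ is deterministic.

The stop-loss gives $M\le e^{N^2/2}$, where $N:=[2\etaa(K+T\bar c+|\Rc|)]^{1/2}$. A standard normal variable $G$ satisfies $\E[(G-N)^+]\le e^{-N^2/2}$. Consequently
\[
\E^\alpha[-MI]\le\E^\alpha[MN\varsigma]+e^{N^2/2}\,\E^\alpha[(-I-N\varsigma)^+]\le\E^\alpha[MN\varsigma]+\E^\alpha[\varsigma].
\]
The last term is $o(1)$, since $D_\tau\le1/\varepsilon$. Also $qN\sqrt\Delta\to\sqrt{\lambda/\lambda'}$, so the choice of $\varepsilon$ gives $N\varsigma\le(D_\tau+o(1))\one_{\{\tau<T\}}$. Thus
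\[
\E^\alpha[-MI]\le\E^\alpha[MD_\tau\one_{\{\tau<T\}}]+o(1).
\]
Substituting in \eqref{eq:key1} proves \eqref{eq:key}.

\medskip\noindent{\it Step 4: verification.} By \eqref{eq:bsde},
\[
F=U_0+\int_0^T\Big(\frac\gamma2|p|^2-g(t,p)+p\cdot(m*\alpha)\Big)dt+\int_0^Tp\cdot dW .
\]
Let $Z:=\Ec(\int(\rho\bar\varphi-\gamma p)\cdot dW)_T$. Using $\rho\etaa=\gamma$ and $\rho(1-\rho)=\gamma/\eta$, we find
\[
e^{-\gamma(F-\Cc^\alpha_T)}D_T^\rho=e^{-\gamma U_0}Z\exp\Big(\gamma\int_0^T\Big[g(t,p)-p\cdot(m*\alpha)+c(\alpha)+\varphi\cdot\nabla c-\rho\,\bar\varphi\cdot p-\frac{|\bar\varphi|^2}{2\eta}\Big]dt\Big).
\]
Jensen's inequality gives $\int_0^T|\bar\varphi|^2\le\int_0^T|\varphi|^2$. By \eqref{eq:ham} and (F2), the integral above is then at least
\[
\int_0^Tp\cdot\big[(\alpha-m*\alpha)+\rho(\varphi-\bar\varphi)\big]dt\ge-C\,\omega_m(p).
\]

By (F4), $\P^*:=\Ec(-\gamma\int p\cdot dB)_T\,\P^0$ is a probability, and its density is a fixed function of $B$. The measure $\tilde\P:=Z\,\P^\alpha$ is obtained from $\P^*$ by adding the bounded drift $m*\alpha+\rho\bar\varphi$. Passing from $\P^\alpha$ to $\P^0$, then to $\P^*$ and $\tilde\P$, we deduce from (F1) that
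\[
\tilde\P(E)\le\varpi(\P^\alpha(E))\quad\text{for all events }E.
\]
Here $\varpi$ is nondecreasing, $\varpi(0+)=0$, and $\varpi$ does not depend on $\delta,\varepsilon,\xi,\alpha$. In particular $\omega_m(p)\to0$ in $\tilde\P$-probability, uniformly.

Now apply \eqref{eq:holder} with $\Theta=D_T\one_{\{\tau=T\}}$. By \eqref{eq:tau} and \eqref{eq:key}, for small $\delta$,
\[
e^{-\gamma U_0}\big(1-\varpi(2C\varepsilon)-o(1)\big)\le e^{-\gamma(J^P(\xi,\alpha)+\Rc)}\big(1+\varepsilon+o(1)\big)^\rho .
\]
Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\limsup V(\delta,K)\le\Vc(\lambda')$.

If $\lambda=\infty$, use Step 4 alone, with $\lambda'=\infty$, $\varphi=0$, $D=1$ and $\tau=T$. Then \eqref{eq:ham} follows from the formula for $g_\infty$, and \eqref{eq:key} follows from the participation constraint. \qed

\subsection{Proof of Theorem \ref{th:main}: construction of the contract}\label{app:lower}

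If $\lambda>0$, fix $0<\lambda'<\lambda''<\lambda$. If $\lambda=0$, take $\lambda'=0$; then $\ell=0$ and $r=0$ below, and everything that concerns the tests $\Psi_t$ is omitted. Write $q,\Phi,g,U,p$ for the objects associated with $\lambda'$, and fix $\varepsilon>0$. We construct a contract whose optimal responses satisfy $J^A\ge\Rc$ and $J^P\ge\Vc(\lambda')-2\varepsilon-o(1)$. This is enough, by continuity of $\Vc$.

\medskip\noindent{\it Step 1: a bounded target.} Select progressively a maximizer $v_t$ for $g(t,p_t)$. Let $\ell_t$ attain the minimum in \eqref{eq:huber} for $v_t$. Both processes are bounded, by \eqref{eq:vbound}. Set $z:=\rho p+v-\ell$ and
\begin{equation}\label{eq:Y}
a:=\hat a(z+\ell),\quad r:=q|\ell|,\quad
Y_t:=\int_0^t\Big(c_s(a_s)+\frac{\etaa}2|z_s|^2+r_s\Big)ds+\int_0^tz_s\cdot(dB_s-a_s\,ds).
\end{equation}
Let $\Q^a:=\Ec(\int a\cdot dB)_T\,\P^0$ be the law induced by $a$ without lag. The identity $\etaa|z|^2+\etap|p-z|^2=\gamma|p|^2+\eta|z-\rho p|^2$ gives
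\begin{equation}\label{eq:UY}
d(U_t-Y_t)=\frac{\etap}2|p_t-z_t|^2dt+(p_t-z_t)\cdot(dB_t-a_t\,dt).
\end{equation}
By (F4), $e^{-\etap(U-Y-U_0)}$ is the density process, with respect to $\Q^a$, of a probability $\hat\Q$.

Let $\tau_n:=T\wedge\inf\{t:|Y_t|+\int_0^t|z|^2\ge n\}$. Set $z=\ell=0$ after $\tau_n$, and redefine $a,r,Y$ by \eqref{eq:Y}. Since $c(\hat a(0))=0$, the new $Y$ is constant after $\tau_n$. The variable $F-U_{\tau_n}$ vanishes on $\{\tau_n=T\}$, and differs from $\pi\cdot(B_T-B_{\tau_n})$ by a bounded amount. Conditioning on $\Fc_{\tau_n}$, we get for the new processes
\[
\E^{\Q^a}\big[e^{-\etap(F-Y_T)}\big]\le e^{-\etap U_0}\big(1+C\,\hat\Q(\tau_n<T)\big).
\]
Fix $n$ so large that
\begin{equation}\label{eq:target}
\E^{\Q^a}\big[e^{-\etap(F-Y_T)}\big]\le e^{-\etap(U_0-\varepsilon)} .
\end{equation}
From now on $a,z,\ell,r,Y$ are these $\F$-progressive processes. They do not depend on $\delta$, and $Y$, $\ell$, $r$ and $\int_0^T|z|^2$ are bounded.

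\medskip\noindent{\it Step 2: the contract.} Let $w:=\sqrt\delta$ and $\Delta_w:=\int_0^w\bar m^2=(1-o(1))\Delta$. Define the nonincreasing function
\[
k(u):=\frac{\bar m(u)}{q\Delta_w}\one_{[0,w]}(u),\qquad u\ge0.
\]
Since $\int_0^\infty\bar m=\delta\E[L]$, it satisfies
\begin{equation}\label{eq:k}
\int k\,\bar m=\frac1q,\qquad\frac1q\le\int k\le C,\qquad\frac12\int k^2=\frac{\etaa\lambda'}{\Delta_w}.
\end{equation}
Let $e_t:=\ell_t/|\ell_t|$, or a fixed unit vector if $\ell_t=0$. Let $a^\sharp(e)$ be a Borel selection of a maximizer of $a'\mapsto e\cdot a'$ on $A$. For $t\le T-w$, define the reference plan $\check a^t_s:=a_s$ for $s<t$, and $\check a^t_s:=a^\sharp(e_t)$ for $s\ge t$. The test that starts at time $t$ is the likelihood ratio
\[
\Psi_t:=\exp\Big(-\int_t^{t+w}k(s-t)\,e_t\cdot\big(dB_s-(m*\check a^t)_s\,ds\big)-\frac12\int k^2\Big).
\]
The integral is defined pathwise, because $k$ is monotone. With $b:=\etaa\lambda''/\Delta_w$, the contract is
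\begin{equation}\label{eq:contract}
\xi:=\Rc+\varepsilon-\frac1{\etaa}\log\Big(e^{-\etaa Y_T}+\etaa\int_0^{T-w}r_te^{-\etaa Y_t}\,(\Psi_t\wedge e^b)\,dt\Big).
\end{equation}
It satisfies
\begin{equation}\label{eq:xibounds}
-\frac{\lambda''}{\Delta_w}-C\le\xi\le\Rc+\varepsilon+Y_T .
\end{equation}
Thus $\xi$ is bounded. For small $\delta$ we have $\xi\ge-K$, because $K\Delta_w\to\lambda>\lambda''$, or because $K\to\infty$ in the case $\lambda=0$.

The penalty of Section \ref{sec:interp} is $\Rc+\varepsilon+Y_T-\xi$. Integration by parts gives $\log\Psi_t\le C+(\osc_w(B)-\frac1{2q})/(q\Delta_w)$. Hence the penalty is exponentially small in $1/\delta$ on $\{\osc_w(B)\le\frac1{4q}\}$.

For a policy $\alpha$, set $\Lambda_t:=e^{\etaa(\Cc^\alpha_t-Y_t)}$. This process lies between two positive constants. We have $J^A(\xi,\alpha)=\Rc+\varepsilon-\etaa^{-1}\log\Dc(\alpha)$, where
\begin{equation}\label{eq:D}
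\Dc(\alpha):=\E^\alpha\Big[\Lambda_T+\etaa\int_0^{T-w}r_t\Lambda_t\,e^{\etaa(\Cc^\alpha_T-\Cc^\alpha_t)}(\Psi_t\wedge e^b)\,dt\Big].
\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:ito}
\E^\alpha\Big[\Lambda_T+\etaa\int_0^Tr\Lambda\,dt\Big]=1+\etaa\,\E^\alpha\int_0^T\Lambda\big[c(\alpha)-c(a)-z\cdot(m*\alpha-a)\big]dt .
\end{equation}

\medskip\noindent{\it Step 3: a bound for all deviations.} Let $\alpha$ be any policy and $\beta:=\alpha-a$. Let $\nu$ be the image of $q\,k(u)\one_{\{y>u\}}\,du\,m(dy)$ under $(u,y)\mapsto y-u$. By \eqref{eq:k}, $\nu$ is a probability on $(0,\infty)$, and $\nu((w,\infty))\le C\bar m(w)\to0$. Separating the orders placed before $t$ from those placed after $t$, we can write
\begin{equation}\label{eq:split}
\Psi_t=\Lc_t\,e^{-x_t+\Gamma_t},
\end{equation}
where
\begin{gather*}
\Lc_t:=\exp\Big(-\int_t^{t+w}k(s-t)\,e_t\cdot dW_s-\frac12\int k^2\Big),\qquad
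x_t:=\frac1q\,e_t\cdot(\nu*\beta)_t,\\
\Gamma_t:=\int_0^wk(u)\int_{[0,u]}e_t\cdot\big(a^\sharp(e_t)-\alpha_{t+u-y}\big)\,m(dy)\,du .
\end{gather*}
The variable $x_t$ is bounded and $\Gc_t$-measurable, and $r_tx_t=\ell_t\cdot(\nu*\beta)_t$. The integrand of $\Gamma_t$ is nonnegative and $k$ is nonincreasing, so
\begin{equation}\label{eq:Gamma}
0\le\Gamma_t\le\int_0^wk(u)\,e_t\cdot\big(a^\sharp(e_t)-\alpha_{t+u}\big)du\le C .
\end{equation}

Let $\P^{\alpha,t}:=\Lc_t\,\P^\alpha$. This probability agrees with $\P^\alpha$ on $\Gc_t$. Under it, given $\Gc_t$, the variable $\log\Lc_t$ is Gaussian with mean $\etaa\lambda'/\Delta_w$ and variance $2\etaa\lambda'/\Delta_w$. Since $\lambda''>\lambda'$, Chebyshev's inequality gives
\begin{equation}\label{eq:trunc}
\E^\alpha[\Psi_t\wedge e^b\mid\Gc_t]\ge e^{-x_t}\,\P^{\alpha,t}(\log\Lc_t\le b+x_t\mid\Gc_t)\ge e^{-x_t}-o(1).
\end{equation}
Insert this in \eqref{eq:D}. Using $e^{-x}\ge1-x$, $\Cc^\alpha_T\ge\Cc^\alpha_t$ and \eqref{eq:ito}, we obtain
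\[
\Dc(\alpha)\ge1+\etaa\,\E^\alpha\int_0^T\Lambda\big[c(\alpha)-c(a)-z\cdot(m*\alpha-a)-\ell\cdot(\nu*\beta)\big]dt-o(1).
\]

We now remove the convolutions. For $f=z$ or $f=\ell$, and $y\ge0$,
\[
\|(\Lambda f)(\cdot+y)-\Lambda f\|_{L^1}\le C\big(\|f(\cdot+y)-f\|_{L^1}+y\wedge T+\osc_y(Y)\big).
\]
The right side is a bounded function of $B$ alone, and tends to $0$ with $y$. By (F1),
\begin{equation}\label{eq:shift}
\E^\alpha[\omega_m(\Lambda z)+\omega_\nu(\Lambda\ell)]=o(1).
\end{equation}
By (F2) we conclude that, uniformly over all policies,
\begin{equation}\label{eq:coercive}
\Dc(\alpha)\ge1+\etaa\,\E^\alpha\int_0^T\Lambda_t\,\mathcal B_t(\alpha_t)\,dt-o(1),
\end{equation}
where $\mathcal B_t(a'):=c_t(a')-c_t(a_t)-(z_t+\ell_t)\cdot(a'-a_t)$. Since $a=\hat a(z+\ell)$, the function $\mathcal B_t$ is nonnegative on $A$ and vanishes only at $a_t$.

\medskip\noindent{\it Step 4: a policy with $\Dc\le1+o(1)$.} The producer follows $a$ until he detects a sudden move, and then opposes it. Let $\varrho:=\delta^{1/10}$. Let $\tau$ be the first time $s$ at which $|B_{s'}-B_s|=\varrho$ for some $s'\in[(s-w)^+,s]$. With $s'$ the smallest such time, let $\hat e:=(B_{s'}-B_\tau)/\varrho$. Define
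\[
\alpha^\circ:=a\ \text{ on }[0,\tau),\qquad\alpha^\circ:=a^\sharp(\hat e)\ \text{ on }[\tau,\tau+w),\qquad\alpha^\circ:=\hat a(0)\ \text{ afterwards}.
\]
A Brownian motion with bounded drift has $\osc_w\le\delta^{1/5}=\varrho^2$ with probability $1-o(1)$. Hence $\P^{\alpha^\circ}(\tau\le T)=o(1)$. Together with \eqref{eq:shift} and (F2), this shows that \eqref{eq:ito} equals $1+o(1)$ for $\alpha^\circ$.

Fix $t\le T-w$. Under $\P^{\alpha^\circ,t}$, the process
\[
\tilde B_s:=B_s+e_t\int_0^{(s-t)^+}k(u)\,du
\]
is a Brownian motion with bounded drift. The event $\{\osc_w(\tilde B)\le\varrho^2\}$ thus has probability $1-o(1)$, uniformly in $t$. For small $\delta$, the following three facts hold on this event.

(a) We have $\tau>t$, since $B=\tilde B$ up to time $t$. Hence $x_t=0$.

(b) We have $\tau\le t+w$ and $\int_0^{\tau-t}k\le2\varrho$. Indeed, by \eqref{eq:k} the integral $\int_0^uk$ reaches $2\varrho$ at some $u\le w$, and then $|B_{t+u}-B_t|\ge2\varrho-\varrho^2>\varrho$.

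(c) We have $|\hat e-e_t|\le2\varrho$. Indeed, the unit vector $\hat e$ is within $\varrho$ of a nonnegative multiple of $e_t$.

By (c), $e_t\cdot(a^\sharp(e_t)-a^\sharp(\hat e))\le(e_t-\hat e)\cdot(a^\sharp(e_t)-a^\sharp(\hat e))\le C\varrho$. Splitting the integral in \eqref{eq:Gamma} at $u=\tau-t$ and using (a) and (b), we get $\Gamma_t\le C\varrho$. We also have $\Cc^{\alpha^\circ}_T-\Cc^{\alpha^\circ}_t\le2w\bar c$.

The exponent $\etaa(\Cc^{\alpha^\circ}_T-\Cc^{\alpha^\circ}_t)-x_t+\Gamma_t$ is therefore $o(1)$ on this event, and it is bounded everywhere. By \eqref{eq:split},
\[
\E^{\alpha^\circ}\big[r_t\Lambda_te^{\etaa(\Cc^{\alpha^\circ}_T-\Cc^{\alpha^\circ}_t)}\Psi_t\big]
=\E^{\alpha^\circ,t}[r_t\Lambda_t]+o(1)=\E^{\alpha^\circ}[r_t\Lambda_t]+o(1).
\]
Integrating in $t$ and comparing \eqref{eq:D} with \eqref{eq:ito} gives $\Dc(\alpha^\circ)\le1+o(1)$.

\medskip\noindent{\it Step 5: conclusion.} Optimal responses to $\xi$ exist by Lemma \ref{lem:exist}. For each $\delta$, let $\alpha$ be any one of them. Then $\Dc(\alpha)\le\Dc(\alpha^\circ)\le1+o(1)$, so $J^A(\xi,\alpha)\ge\Rc$ for small $\delta$.

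By \eqref{eq:coercive}, $\E^\alpha\int_0^T\mathcal B_t(\alpha_t)dt\to0$. For $\varepsilon'>0$, the process $\inf\{\mathcal B_t(a'):a'\in A,\ |a'-a_t|\ge\varepsilon'\}$ is strictly positive, depends only on $B$, and does not depend on $\delta$. With (F1), it follows that $\alpha-a\to0$ in $dt\otimes\P^0$-measure. Hence
\[
m*\alpha-a=m*(\alpha-a)+(m*a-a)\longrightarrow0\quad\text{in }L^2(dt\otimes\P^0).
\]
The difference between the densities of $\P^\alpha$ and $\Q^a$ then tends to $0$ in probability, and in $L^2(\P^0)$ by (F1). Using \eqref{eq:xibounds} and \eqref{eq:target},
\[
\E^\alpha\big[e^{-\etap(F-\xi)}\big]\le e^{\etap(\Rc+\varepsilon)}\,\E^\alpha\big[e^{-\etap(F-Y_T)}\big]\le e^{-\etap(U_0-\Rc-2\varepsilon)}+o(1).
\]
Thus $J^P(\xi,\alpha)\ge\Vc(\lambda')-2\varepsilon-o(1)$. \qed

\subsection{A fixed lag: proof of Theorem \ref{th:fixed}}\label{app:fixed}

Here $\delta$ is fixed. By \eqref{eq:holder} with $\Theta=1$,
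\[
V(\delta,\infty)\le V^{FB}(\delta)\le v^*:=\sup_\alpha\Big\{-\frac1\gamma\log\E^\alpha\big[e^{-\gamma(F-\Cc^\alpha_T)}\big]\Big\}-\Rc .
\]
It suffices to approach $v^*$ with bounded contracts and their optimal responses.

The supremum may be restricted to $\F$-progressive policies. Indeed, the expectation is continuous in $\alpha\in L^2(dt\otimes\P^0)$, so we may take $\alpha$ constant between finitely many dates $t_i$, with finitely many values. The criterion is then the $\P^0$-expectation of a function of $B$ and the $\alpha_{t_i}$. The increments of $B$ after $t_i$ are independent of $\Gc_{t_i}$. Backward induction therefore gives choices that are at least as good and depend only on the past of $B$.

Fix $\varepsilon>0$. By \eqref{eq:borch} and a truncation of the sharing rule, there are an $\F$-progressive policy $a$ and a bounded contract $\xi_0$ with
\[
J^A(\xi_0,a)=\Rc+\varepsilon,\qquad J^P(\xi_0,a)\ge v^*-3\varepsilon .
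\]
Let $n\ge1$ and $w\in(0,T)$. Let $e$ range over the $2d$ signed coordinate vectors. Define $\xi$ by
\begin{gather*}
\Psi^e_t:=\exp\Big(\frac nw\int_t^{t+w}e\cdot\big(dB_s-(m*a)_s\,ds\big)-\frac{n^2}{2w}\Big),\\
e^{-\etaa\xi}:=e^{-\etaa\xi_0}+\frac1n\sum_e\int_0^{T-w}\big(\Psi^e_t\wedge e^{n^2/w}\big)\,dt .
\end{gather*}
This contract is bounded and $\xi\le\xi_0$. Since $\E^a[\Psi^e_t]=1$, we have $J^A(\xi,a)\ge\Rc$ for large $n$ and all $w$. Let $\alpha$ be an optimal response and $\beta:=\alpha-a$. Then $J^A(\xi,\alpha)\ge\Rc$, and in particular $\E^\alpha[e^{-\etaa\xi}]\le e^{-\etaa\Rc}$.

In the rest of the proof, $o(1)$ refers to $w\to0$ with $n$ fixed. The variable
\[
x_t:=\frac1w\int_0^w\int_{y>w}\beta_{t+u-y}\,m(dy)\,du
\]
is bounded and $\Gc_t$-measurable. It differs from the average of $m*\beta$ over $[t,t+w]$ by at most $Cm([0,w])$, which is $o(1)$ because $L>0$. The change of measure used in \eqref{eq:trunc} gives
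\[
\E^\alpha[\Psi^e_t\wedge e^{n^2/w}\mid\Gc_t]\ge\exp(n\,e\cdot x_t)-o(1).
\]
Since $\sum_e\exp(n\,e\cdot x)\ge n^2|x|^2$, we deduce that
\begin{equation}\label{eq:xsmall}
\E^\alpha\int_0^{T-w}|x_t|^2dt\le\frac{e^{-\etaa\Rc}}n+o(1).
\end{equation}

Let $\psi$ be a bounded function of $B$. Martingale representation under $\P^a$ gives $\psi=\E^a[\psi]+\int_0^T\zeta\cdot(dB-(m*a)\,dt)$, with $\zeta$ an $\F$-progressive process. By the Burkholder--Davis--Gundy inequality and (F1), $\int_0^T|\zeta|^2$ has moments of all orders, uniformly under all policies. Thus
\[
\E^\alpha[\psi]-\E^a[\psi]=\E^\alpha\int_0^T\zeta\cdot(m*\beta)\,dt=\E^\alpha\int_0^{T-w}\zeta\cdot x\,dt+o(1),
\]
where we used (F2) with $\nu$ uniform on $[-w,0]$. By \eqref{eq:xsmall}, the absolute value of this quantity is at most $C_\psi n^{-1/2}+o(1)$.

Apply this to $\psi=e^{-\etap(F-\xi_0)}\wedge n_0$. By (F1), the error due to the truncation is small for large $n_0$, uniformly over policies. Choose $n_0$ large, then $n$ large, then $w$ small. We obtain $J^P(\xi,\alpha)\ge J^P(\xi_0,\alpha)\ge v^*-4\varepsilon$. \qed

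\subsection{The two endpoints: proof of Proposition \ref{prop:ends}}\label{app:ends}

\noindent{\it The first best.} Without lag, Step 4 of Appendix \ref{app:upper} with $\lambda'=\infty$ and $\varphi=0$ has no error term. It gives $\E^\alpha[e^{-\gamma(F-\Cc^\alpha_T)}]\ge e^{-\gamma U^\infty_0}$, with equality for $\alpha=\hat a(p^\infty)$. By \eqref{eq:holder} and \eqref{eq:borch}, the first-best value is $\Vc(\infty)$.

\medskip\noindent{\it The second best.} We use Propositions 2.5 and 2.6 of \cite{AFS}. In our notation, they state that every admissible contract of that paper equals $y_0+Y_T$, where $y_0\ge\Rc$ and $Y$ is given by \eqref{eq:Y} with $\ell=0$ and some $z$. They also state that the response to such a contract is $a=\hat a(z)$, that the producer's certainty equivalent is $y_0$, and that $e^{\etap\sup|Y|}$ has a moment of order greater than one under $\Q^a$.

For a general $z$, the computation leading to \eqref{eq:UY}, with $U=U^0$, has an additional nonpositive drift. So $e^{-\etap(U^0-Y)}$ is a local $\Q^a$-submartingale, and a true one by the moment bound. The value in \cite{AFS} is therefore at most $\Vc(0)$. The bounded contracts $\Rc+Y_T$ obtained in \eqref{eq:target} with $\lambda'=0$ give the reverse inequality.

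\medskip\noindent{\it The gap.} Suppose that $\Vc(0)=\Vc(\infty)$, and write $(U,p):=(U^0,p^0)$. By \eqref{eq:flat} with $\lambda'=\infty$, the maximizer for $g_0(p)=g_\infty(p)$ is $v=0$. Thus $\hat a(\rho p)=\hat a(p)$ almost everywhere.

Choose $\kappa_1/(\kappa_2|\alpha_{min}|)<x_1<x_2<x_\infty$ and let $O:=(x_1,x_2)\times(0,x_1)$. When $X\in O$, the cost-minimizing rate $-\kappa_1/(\kappa_2X^C)$ is uniformly interior. The rate given by $\hat a(\zeta)$ is then a nondecreasing function of $\zeta^C$ alone, and it is strictly increasing on a fixed neighborhood of $0$. Hence $p^C$ is either zero or bounded away from zero there, and
\begin{equation}\label{eq:gap}
|p^C_t|\le C|p_t|^2\quad\text{on }\{X_t\in O\}.
\end{equation}
We show that this fails near maturity. All expectations are under $\P^0$.

Let $f:=c^P-c_*$. This function is bounded and Lipschitz in $\log x$. On $O$ it equals $(\theta-b_2)x^D-b_1x^C$ plus a constant. For small $\varepsilon$, set $t_0:=T-\varepsilon$, and for $t\ge t_0$ set
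\[
\phi_t:=f(X_t)-f(X_{t_0}),\qquad G_t:=g_0(t,p_t)-\frac\gamma2|p_t|^2.
\]
Then $\E[\phi_t^2]\le C\varepsilon$ and $|G|\le C(|p|+|p|^2)$. Moreover,
\begin{equation}\label{eq:Uhat}
\hat U_t:=U_t-\int_0^tf(X_s)\,ds-(T-t)f(X_{t_0})=\int_t^T(\phi+G)\,ds-\int_t^Tp\cdot dB .
\end{equation}
Absorbing $G$ by a BMO change of measure shows that $|\hat U|\le C\varepsilon$. It\^o's formula for $\hat U^2$ and Young's inequality then give, for small $\varepsilon$,
\[
\E[\hat U_t^2]+\frac12\E\int_t^T|p|^2ds\le\Big(\frac1\varepsilon+C\Big)\int_t^T\E[\hat U_s^2]\,ds+\varepsilon\int_t^T\E[\phi_s^2]\,ds .
\]
By Gronwall's lemma, $\E\int_{t_0}^T|p|^2\le C\varepsilon^3$.

Let $O'\subset O$ be a closed ball and $E:=\{X_{t_0}\in O'\}$. The probability of $E$ stays bounded away from zero as $\varepsilon\to0$. Let $\tau$ be the first exit time of $X$ from $O$ after $t_0$, capped at $T$, and set
\[
\chi:=\one_E(X^C_\tau-X^C_{t_0})=\one_E\int_{t_0}^\tau\sigma^CX^C\,dB^C .
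\]
This variable is bounded, has zero mean given $\Fc_{t_0}$, and satisfies $\E[\chi^2]\le C\varepsilon$. Multiply \eqref{eq:Uhat} at $t=t_0$ by $\chi$ and take expectations. By \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:contra}
\E\Big[\chi\int_{t_0}^T\phi\,dt\Big]=\E\Big[\one_E\int_{t_0}^\tau\sigma^CX^Cp^C\,dt\Big]-\E\Big[\chi\int_{t_0}^TG\,dt\Big]=O(\varepsilon^{5/2}).
\end{equation}
On the other hand, $\P^0(E\cap\{\tau<T\})$ is smaller than any power of $\varepsilon$, and $X^C$ is a martingale independent of $X^D$. The formula for $f$ on $O$ therefore gives
\[
\E[\chi\phi_t]=-b_1\E\big[\one_E(X^C_t-X^C_{t_0})^2\big]+O(\varepsilon^2)\le-\frac{t-t_0}C+O(\varepsilon^2).
\]
The left side of \eqref{eq:contra} is thus at most $-\varepsilon^2/(2C)+O(\varepsilon^3)$. This is a contradiction for small $\varepsilon$. \qed

\end{document}
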